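# A short proof of feasible-side convergence to the KKT set for real-time optimization with convex upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marchetti, Faulwasser and Bonvin proposed a real-time optimization (RTO) scheme that replaces the plant cost and constraints by convex upper-bounding functions. Their main theorem asserts feasibility, monotonic cost decrease, and convergence to a KKT point of the plant. We give a short proof that compares each subproblem with a single test point. It assumes a feasible start, linearly independent active constraint gradients, and bounds that match the plant to first order and depend continuously on the current input, the cost bound being strictly convex.

If the bounds are jointly convex in their two arguments, as the published definition literally requires, we obtain the whole theorem. If they are convex in the decision variable only, as in modifier adaptation, we obtain feasibility, descent and convergence to the KKT set, with convergence to one point when that set is at most countable. Some such restriction is necessary: for an explicit smooth plant, the modifier-adaptation iterates accumulate on a full circle.

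*Keywords:* Real-time optimization; Modifier adaptation; Inner approximation; Global convergence; Feasible-side convergence

## 1. Introduction

Static RTO seeks the best steady state of a plant for which only an inaccurate model is available. Since every iterate is applied to the plant, each one should respect the constraints and improve the cost. Modifier adaptation [7] corrects the model so that it matches the plant to first order at the current input. Marchetti et al. [8] required, in addition, that the corrected functions be convex and lie above those of the plant. Their Theorem 1 states that, with such upper bounds, the iterates are feasible, decrease the cost, and converge to a Karush–Kuhn–Tucker (KKT) point. Their Theorem 2 applies this to modifier adaptation.

The convergence argument in [8] is incomplete. Its last step considers two consecutive iterates whose costs equal the limiting cost, and a strictly decreasing sequence has no such pair.

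Complete arguments for related schemes are found in the literature on inner approximation, which goes back to Marks and Wright [9]. Svanberg [14] treats separable approximations, Beck et al. [3] a convex cost, and Scutari et al. [13] strongly convex cost approximations. Bolte and Pauwels [4] obtain convergence of the whole sequence for semi-algebraic or analytic data. Closest to the present paper are Lu [6] and Razaviyayn [12], who show that an accumulation point is a KKT point if the subproblem formed there satisfies Slater's condition. Lu's proof [6, Theorem 3.4 and Proposition 3.5] has four stages:

1. A Slater point is derived from the constraint qualification.
2. Robinson's error bound is used to approximate every feasible point of the limiting subproblem.
3. A passage to the limit shows that the accumulation point solves that subproblem.
4. The multiplier theorem of convex programming gives the KKT conditions.

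We show that the first stage suffices if the cost is treated as one more active constraint. At a non-KKT point, this yields one test point that strictly satisfies the approximate constraints and strictly improves the approximate cost. The same test point serves all nearby iterates, so the iterates cannot accumulate there. No error bound, multiplier theorem or step-length estimate is needed, and no lemma of [8] is used.

The ingredients are classical. The direction of the test point comes from Gordan's alternative (see [2]), which we reprove. Excluding an accumulation point through a locally uniform decrease is the standard device for feasible-direction methods [11,15]. The persistence of a Slater point in nearby subproblems appears in [6]. The contribution is to combine these ideas into a direct proof, and to determine how much of the statement in [8] is true.

Section 2 introduces the plant problem. Section 3 proves the convergence theorem and deduces Theorem 1 of [8] as printed. Section 4 treats modifier adaptation. Section 5 shows that convergence to a single point, as claimed in Theorem 2 of [8], can fail. Section 6 concludes.

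## 2. Preliminaries

### 2.1. Real-time optimization

Let $\mathcal U\subset\mathbb R^{n_u}$ be a compact box, and let $\Phi_p$ and $G_{p,i}$ be continuously differentiable on $\mathcal U$. The plant problem is

$$
\min_{u\in\mathcal U}\ \Phi_p(u)\quad\text{s.t.}\quad G_{p,i}(u)\le 0,\quad i=1,\dots,n_g. \tag{1}
$$

Its feasible set $\mathcal F_p$ is compact. We write all the constraints, including the affine bounds that define $\mathcal U$, as $H_{p,j}(u)\le0$, and set $\mathcal A(u)=\{j:H_{p,j}(u)=0\}$.

### 2.2. Conditions of optimality

A point $z\in\mathcal F_p$ is a *KKT point* if there are $\nu_j\ge0$ with

$$
\nabla\Phi_p(z)+\sum_{j\in\mathcal A(z)}\nu_j\nabla H_{p,j}(z)=0. \tag{2}
$$

The set of KKT points of (1) is denoted by $\mathcal K$.

A KKT point of a convex program is a global minimizer. Indeed, the Lagrangian is convex and stationary at that point, hence minimal there. It equals the cost at that point and does not exceed the cost at any feasible point.

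### 2.3. Plant assumption

**Assumption 1** *(Constraint qualification).* At every $z\in\mathcal F_p$, the gradients $\nabla H_{p,j}(z)$, $j\in\mathcal A(z)$, are linearly independent.

In [8], this condition is stated for boundary points of $\mathcal F_p$, with the understanding that active gradients never vanish. That amounts to Assumption 1, since a constraint active at an interior point has a local maximum there. Corollary 1 below needs only the literal wording.

## 3. RTO using convex upper bounds

**Definition 1** *(Convex upper-bounding function).* Let $f$ be continuously differentiable on $\mathcal U$. A continuous function $f^{\mathrm U}:\mathcal U\times\mathcal U\to\mathbb R$ is a *(strictly) convex upper-bounding function* of $f$ if each $f^{\mathrm U}(z,\cdot)$ is differentiable and (strictly) convex and, for all $z,u\in\mathcal U$,

$$
f^{\mathrm U}(z,z)=f(z),\qquad \nabla_u f^{\mathrm U}(z,z)=\nabla f(z),\qquad f^{\mathrm U}(z,u)\ge f(u). \tag{3}
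$$

**Assumption 2** *(Upper bounds).* $\Phi^{\mathrm U}$ is a strictly convex upper-bounding function of $\Phi_p$, and each $G_i^{\mathrm U}$ is a convex upper-bounding function of $G_{p,i}$.

**Remark 1** *(Two readings of convexity).* Definition 2 of [8] asks for a differentiable, (strictly) convex function on $\mathcal U\times\mathcal U$. Taken literally, this is joint convexity. For the bounds constructed later in [8], however, convexity is verified in $u$ only. Definition 1 covers both readings.

**Remark 2** *(Dependence on the iteration).* As in the notation of [8], the bounds depend on the iteration only through the current input $u_k$. They cannot be chosen arbitrarily at each iteration. For $\Phi_p(u)=u^2$ on $[-1,1]$, the bounds $u^2+2^k(u-u_k)^2$ give $u_{k+1}=u_k/(1+2^{-k})$. From $u_0=1$, this sequence converges to a point of $(0,1)$, which is not a KKT point.

### 3.1. RTO formulation

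Let $\mathcal F(z)=\{u\in\mathcal U: G_i^{\mathrm U}(z,u)\le0,\ i=1,\dots,n_g\}$. The RTO algorithm of [8] is

$$
u_{k+1}=\operatorname*{arg\,min}_{u\in\mathcal F(u_k)}\Phi^{\mathrm U}(u_k,u). \tag{4}
$$

Its analysis requires one lemma.

**Lemma 1** (Test point). *Let Assumptions 1 and 2 hold. For every $z\in\mathcal F_p\setminus\mathcal K$, there is $v\in\mathcal U$ such that*

$$
\Phi^{\mathrm U}(z,v)<\Phi_p(z),\qquad G_i^{\mathrm U}(z,v)<0,\quad i=1,\dots,n_g. \tag{5}
$$

**Proof.** Let $C$ be the convex hull of $\nabla\Phi_p(z)$ and the $\nabla H_{p,j}(z)$, $j\in\mathcal A(z)$. Then $0\notin C$. Indeed, in a vanishing convex combination the weight of $\nabla\Phi_p(z)$ would be positive by Assumption 1, and dividing by it would give (2).

Let $q$ be the point of $C$ of least norm. For $a\in C$, the function $s\mapsto\|q+s(a-q)\|^2$ on $[0,1]$ is minimal at $s=0$, so $a^{\mathsf T}q\ge\|q\|^2>0$.

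Now consider the affine functions defining $\mathcal U$, the functions $G_i^{\mathrm U}(z,\cdot)$, and $\Phi^{\mathrm U}(z,\cdot)-\Phi_p(z)$. By (3), each of them either is negative at $z$, or vanishes at $z$ with gradient in $C$. In the second case its derivative along $-q$ is negative. Hence, for small $t>0$, the point $v=z-tq$ lies in $\mathcal U$ and satisfies (5). □

### 3.2. Feasible-side global convergence

**Theorem 1** (Feasible-side global convergence). *Let Assumptions 1 and 2 hold, and let $u_0\in\mathcal F_p$. Then the iterates (4) are well defined and have the following properties:*

a) *$u_k\in\mathcal F_p$ for all $k$.*

b) *Every accumulation point is a KKT point of the plant, and $\operatorname{dist}(u_k,\mathcal K)\to0$.*

c) *$\Phi_p(u_{k+1})<\Phi_p(u_k)$ if $u_k\notin\mathcal K$, and $u_{k+1}=u_k$ if $u_k\in\mathcal K$.*

**Proof.** *Step 1: Feasibility.* If $u_k\in\mathcal F_p$, then (3) gives $u_k\in\mathcal F(u_k)\subseteq\mathcal F_p$. The set $\mathcal F(u_k)$ is compact and convex, so (4) has a unique solution. Property a) follows by induction. Moreover,

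$$
\Phi_p(u_{k+1})\le\Phi^{\mathrm U}(u_k,u_{k+1})\le\Phi^{\mathrm U}(u_k,v)\qquad\text{for all }v\in\mathcal F(u_k). \tag{6}
$$

Taking $v=u_k$ shows that the plant cost is nonincreasing.

*Step 2: Accumulation points.* Let $z\in\mathcal F_p$ be an accumulation point. By monotonicity and continuity, $\Phi_p(z)\le\Phi_p(u_k)$ for all $k$. Suppose that $z\notin\mathcal K$, and take $v$ from Lemma 1. Since the inequalities (5) are strict, any iterate $u_k$ close enough to $z$ satisfies $v\in\mathcal F(u_k)$ and $\Phi^{\mathrm U}(u_k,v)<\Phi_p(z)$. Then (6) gives $\Phi_p(u_{k+1})<\Phi_p(z)$, a contradiction. Hence $z\in\mathcal K$, and Property b) follows from the compactness of $\mathcal F_p$.

*Step 3: Strict decrease.* If $u_k\notin\mathcal K$, apply Lemma 1 at $z=u_k$ and use (6). If $u_k\in\mathcal K$, then by (3) it is also a KKT point of the convex program (4), and therefore its unique solution. □

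We can now deduce Theorem 1 of [8] with its hypotheses taken literally.

**Corollary 1** (Jointly convex bounds). *Let Assumption 2 hold, with each $G_i^{\mathrm U}$ convex and $\Phi^{\mathrm U}$ strictly convex on $\mathcal U\times\mathcal U$. Let the active constraint gradients be linearly independent at every boundary point of $\mathcal F_p$. Then, for any $u_0\in\mathcal F_p$, Properties a)–c) hold and the whole sequence converges to the unique KKT point of the plant.*

**Proof.** Restricting the bounds to the diagonal shows that each $G_{p,i}$ is convex and $\Phi_p$ is strictly convex. Hence $\mathcal K$ has at most one point, and Theorem 1 gives the result once Assumption 1 is verified.

It suffices to show that no $G_{p,i}$ is active at an interior point of $\mathcal F_p$. If one were, its gradient would vanish there, so convexity would give $G_{p,i}\ge0$ on $\mathcal U$, and thus $G_{p,i}=0$ on $\mathcal F_p$. Its gradient would then vanish on the closure of the interior of $\mathcal F_p$. This closure contains a boundary point of $\mathcal F_p$, where linear independence would fail. □

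**Remark 3** *(Role of convexity).* Lemma 1 and Steps 1–2 use convexity only to make the solution of (4) unique. Feasibility, Property b), and strict decrease outside $\mathcal K$ therefore also hold for nonconvex bounds, with any choice of global minimizer in (4).

### 3.3. Convergence to a point without joint convexity

The next result is not needed for Corollary 1. It gives convergence of the whole sequence for nonconvex plants, using a connectedness argument due to Ostrowski [10].

**Proposition 1** (Vanishing steps). *Under the hypotheses of Theorem 1, $u_{k+1}-u_k\to0$, and the accumulation points form a connected subset of $\mathcal K$. In particular, if $\mathcal K$ is finite or countable, the iterates converge to a KKT point.*

**Proof.** Let $\bar\Phi=\lim\Phi_p(u_k)$. Suppose that $(u_k,u_{k+1})\to(a,b)$ along a subsequence, with $a\ne b$. Apply (6) with $v=(u_k+u_{k+1})/2$ and with $v=u_k$, and pass to the limit. Together with strict convexity, this gives

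$$
\bar\Phi\le\Phi^{\mathrm U}\!\left(a,\tfrac{a+b}{2}\right)<\tfrac12\Phi^{\mathrm U}(a,a)+\tfrac12\Phi^{\mathrm U}(a,b)\le\bar\Phi,
$$

which is impossible. Hence the steps tend to zero.

Suppose that the accumulation set splits into two nonempty compact sets at distance $3\eta>0$. Eventually every iterate is within $\eta$ of one of them, and every step is shorter than $\eta$. The iterates then stay near only one of the two sets, a contradiction. Finally, a connected subset of $\mathbb R^{n_u}$ with more than one point is uncountable. □

## 4. Modifier adaptation with convex upper bounds

Let $f_p$ be one of the plant functions $\Phi_p,G_{p,i}$, and let $f$ be its model. Assume that both are twice continuously differentiable, and write $e=f_p-f$. The scheme of [8] uses

$$
f^{\mathrm U}(z,u)=f(u)+e(z)+\nabla e(z)^{\mathsf T}(u-z)+\frac{\delta^f}{2}\|u-z\|^2, \tag{7}
$$

where $e(z)$ and $\nabla e(z)$ are the modifiers. We require, for all $u\in\mathcal U$,

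$$
\nabla^2e(u)\preceq\delta^fI,\qquad \nabla^2f(u)+\delta^fI\succeq0, \tag{8}
$$

with the last matrix positive definite in the case of the cost. By compactness, all sufficiently large $\delta^f$ satisfy (8). So do the values prescribed in [8, Proposition 1].

**Theorem 2** (Modifier adaptation). *Let Assumption 1 hold, let the plant and model functions be twice continuously differentiable, and let (8) hold. For any $u_0\in\mathcal F_p$, algorithm (4) with the functions (7) has Properties a)–c) of Theorem 1. If $\mathcal K$ is finite or countable, the iterates converge to a KKT point.*

**Proof.** The function (7) is continuous and matches $f_p$ to first order at $u=z$. By Taylor's formula for $e$, the first condition in (8) gives $f^{\mathrm U}(z,u)\ge f_p(u)$. The second gives convexity in $u$, which is strict for the cost. Thus Assumption 2 holds, and Theorem 1 and Proposition 1 apply. □

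## 5. Case study: a plant with a spiral valley

Theorem 2 of [8] claims convergence to a point with no condition on $\mathcal K$. We disprove this claim. The idea of a spiral valley goes back to Curry [5], and Absil et al. [1] give a smooth "Mexican hat" example. The variant below is chosen so that the modifier-adaptation iterates can be followed directly.

### 5.1. Plant and model

Let $\mathcal U=[-2,2]^2$, with polar coordinates $(r,\theta)$. For $r>1$, put $w=1/(r-1)$ and $\psi=3w-\theta$. Define

$$
\Phi_p=\begin{cases}\mathrm e^{-w}(2+\sin\psi),& r>1,\\ 0,& r\le1.\end{cases} \tag{9}
$$

This function is infinitely differentiable because, as $r\downarrow1$, each derivative is bounded by $\mathrm e^{-w}$ times a polynomial in $w$.

Take the model cost $\Phi=0$ and one inactive constraint $G_p=G=-1$, with $\delta^G=0$. Let $\delta=\delta^\Phi>0$ be any constant with $\nabla^2\Phi_p\preceq\delta I$ on $\mathcal U$. The hypotheses of Theorem 2 hold, as do those of Theorem 2 in [8]. The iteration is

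$$
u_{k+1}=u_k-\nabla\Phi_p(u_k)/\delta \tag{10}
$$

whenever the right-hand side lies in $\mathcal U$.

### 5.2. Behavior of the iterates

**Proposition 2** (Nonconvergence). *For every such $\delta$, there is a feasible $u_0$ for which the set of accumulation points is the whole unit circle.*

**Proof.** Put $g(\psi)=2+\sin\psi-3\cos\psi$, and let $\mathbf e_r,\mathbf e_\theta$ be the polar unit vectors. For $r>1$,

$$
\nabla\Phi_p=\mathrm e^{-w}\Big(w^2g(\psi)\,\mathbf e_r-\frac{\cos\psi}{r}\,\mathbf e_\theta\Big),\qquad
\nabla\psi=-3w^2\,\mathbf e_r-\frac1r\,\mathbf e_\theta. \tag{11}
$$

Since $g$ and $\cos$ have no common zero, there is no KKT point with $1<r<2$.

*Step 1: One iteration.* All estimates are for $w\to\infty$, uniformly in $\theta$. The step $p=-\nabla\Phi_p/\delta$ has length $O(w^2\mathrm e^{-w})$, which is at most $1/(2w)$ for large $w$. The segment from $u$ to $u+p$ then lies in the region

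$$
1+\frac1{2w}\le r\le1+\frac3{2w}<2,
$$

so (10) applies. Continue $\theta$, and hence $\psi$, as real-valued functions along the segment. There the Hessian of $\psi$ is $O(w^3)$. By Taylor's formula and (11), the new value of $\psi$ is

$$
\psi^+=\psi+\gamma\,\big(g(\psi)+\rho\big),\qquad \gamma=\frac{3w^4\mathrm e^{-w}}{\delta},\qquad \rho=O\big(w^{-4}+w^3\mathrm e^{-w}\big). \tag{12}
$$

Fix $W\ge2$ such that $\|p\|\le1/(2w)$, $\gamma\le1/4$ and $|\rho|\le1$ whenever $w\ge W$.

*Step 2: The iterates stay in a spiral band.* Choose $u_0$ with $w_0=W$ and $\psi_0=-\pi/2$, so that $\Phi_p(u_0)=\mathrm e^{-W}$. We claim that, for all $k$,

$$
r_k>1,\qquad w_k\ge W,\qquad -\pi/2\le\psi_k\le0. \tag{13}
$$

Assume (13) at iteration $k$. Step 1 gives $r_{k+1}>1$. Since the cost is nonincreasing,

$$
\mathrm e^{-w_{k+1}}\le\Phi_p(u_{k+1})\le\mathrm e^{-W},
$$

and so $w_{k+1}\ge W$. Because $|g'|\le\sqrt{10}<4$, the map $s\mapsto s+\gamma_kg(s)$ is increasing. As $g(-\pi/2)=1$ and $g(0)=-1$,

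$$
-\pi/2+\gamma_k\le\psi_k+\gamma_kg(\psi_k)\le-\gamma_k.
$$

With $|\rho_k|\le1$, equation (12) gives $-\pi/2\le\psi_{k+1}\le0$. This proves (13).

*Step 3: The iterates wind indefinitely.* By (13), $1<r_k\le3/2$. By Theorem 2, every accumulation point is a KKT point, and so lies on $r=1$. Hence $w_k\to\infty$, and $\theta_k=3w_k-\psi_k\to\infty$. Since $r>1$ along each step, we also have $|\theta_{k+1}-\theta_k|\le\|p_k\|\to0$. Therefore $\theta_k$ accumulates at every angle modulo $2\pi$. □

### 5.3. Discussion

The iterates of Proposition 2 are feasible, decrease the cost strictly, and approach the set of global minimizers, yet they have no limit. Part b) of Theorem 2 in [8] is therefore false as a statement about convergence to one point. The same holds for part b) of Theorem 1 in [8] if convexity is required in the decision variable only. Under that reading the claim must be weakened, as in Theorem 1, or given a further hypothesis, as in Proposition 1.

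## 6. Conclusions

Under Assumptions 1 and 2, convergence of feasible RTO iterates to the KKT set follows from one test point and the comparison inequality (6). For jointly convex bounds, this proves the main theorem of [8] in full. For the wider class used in modifier adaptation, convergence to a single point holds when the KKT set is at most countable, and it can fail even for an infinitely differentiable plant. As in [8], all results presuppose exact plant values and gradients.
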